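# Beyond Loss Design: An Exponential Advantage for Spherical Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** AutoBalance treats imbalanced data with two tools, a parametric cross-entropy loss and class-personalized data augmentation. For binary linear classifiers, its authors showed that spherical augmentation reproduces any choice of the loss. We ask whether a well-chosen loss can in turn reproduce augmentation when there are $K$ classes. It can for $K\le3$, if pairwise margins and a rescaling of the logits are allowed. It cannot for any $K\ge4$, and the gap is exponential in $K$. We construct problems that augmentation learns from $\tilde O(K^3)$ examples, while every softmax-type loss needs $2^{\Omega(K)}$. The lower bound holds under oracle tuning, reweighting, resampling, ridge regularization, early stopping and post-hoc vector scaling. For small margins it is tight up to the constant in the exponent. We also show that, with three classes, personalized radii can give zero error where every shared radius fails.

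## 1 Introduction

An overparameterized classifier fits its training set however the classes are weighted, so methods for imbalanced data act on margins instead. One approach changes the loss through additive and multiplicative adjustments of the logits [2–5]. Another changes the data, perturbing some classes more strongly than others.

The AutoBalance framework of Li et al. [1] tunes both, and its Lemma 2 connects them. On a separable binary problem, the linear classifier returned by the parametric loss is also returned by logistic regression on examples perturbed within balls of suitable radii. This agrees with classical results that identify isotropic noise with a regularizer [11, 12]. It suggests that augmentation adds something only when it encodes an invariance of the data. Long-tailed problems, however, have hundreds or thousands of classes. This leads to our question:

*With more than two classes, can the best loss function do what spherical augmentation does?*

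**Contributions.** We answer the question for linear models.

- **Equivalence up to three classes.** Augmentation amounts to pairwise margins together with a graph Laplacian that couples the classes. For $K\le3$, the Laplacian can be absorbed into the multiplicative adjustments (Section 2).
- **An exponential separation beyond three.** Consider equally frequent classes, inputs of norm at most $R$, and geometric margin $\gamma$. Augmentation needs $\tilde O(KR^2/\gamma^2)$ examples. For small $\gamma$, the best loss design needs $(R/\gamma)^{\Theta(K)}$ in the worst case (Section 3).
- **Personalization is necessary.** With three classes, the loss of [1] with any shared radius can destroy information that no post-hoc correction recovers (Section 4).

### 1.1 Problem Setup

The sample $\mathcal S=(x_i,y_i)_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal D$. Labels lie in $[K]$, and inputs lie in a Euclidean space of any finite dimension, with $\|x\|\le R$. The class frequencies are $\pi_y>0$, and $\rho=\pi_{\max}/\pi_{\min}$.

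A model $f$ errs on $(x,y)$ if $f_k(x)\ge f_y(x)$ for some $k\ne y$. We write $\mathcal E_y(f)$ for its error on class $y$ and $\mathcal E_{\rm bal}(f)=\frac1K\sum_y\mathcal E_y(f)$. A linear model has logits $f_k(x)=\langle w_k,x\rangle$, where the $w_k$ are the rows of $W$.

**Setting: Separated classes.** We say that $\mathcal D$ has *geometric margins* $\gamma_y>0$ if there are vectors $u_1,\dots,u_K$ such that, almost surely,
$$\langle u_y-u_k,x\rangle>\gamma_y\|u_y-u_k\|\qquad\text{for all }k\ne y.$$
Equivalently, some linear classifier is correct on the whole ball of radius $\gamma_y$ around each example of class $y$.

## 2 Methods: Loss Functions, Search Space, and Augmentation

**Loss and augmentation.** For positive $\omega_y,\Delta_k,m_{yk}$ and real $l_k$, let
$$\ell(y,f)=\omega_y\log\Big(1+\sum_{k\ne y}e^{l_k-l_y}\,e^{(\Delta_kf_k-\Delta_yf_y)/m_{yk}}\Big).\tag{2.1}$$
The loss of [1] has $m\equiv1$, and label-dependent temperatures [6, 7] correspond to $m_{yk}=m_y$. Spherical augmentation averages the loss over the ball of radius $\varepsilon_{y_i}\ge0$ around $x_i$. Unregularized training is then described by the program
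$$\min_V\ \frac12\sum_k\lambda_k\|v_k\|^2\quad\text{s.t.}\quad\langle v_{y_i}-v_k,x_i\rangle\ge m_{y_ik}+\varepsilon_{y_i}\|v_{y_i}-v_k\|\quad\forall i,\ k\ne y_i,\tag{2.2}$$
where $\lambda_k=\Delta_k^{-2}$.

**Lemma 1.** *Suppose (2.2) is feasible. Let $V$ be its solution and set $w_k=v_k/\Delta_k$. If $W_t$ minimizes the augmented training loss over the Frobenius ball of radius $t$, then $W_t/t\to W/\|W\|_F$ as $t\to\infty$.*

We call $W$ the *ridgeless classifier*. The *augmented classifier* is the case $\Delta\equiv1$, $m\equiv1$, which is plain cross-entropy with augmentation.

**The search space of loss design.** Our lower bound covers much more than (2.1). Call $A=(a_{ik})\in\mathbb R^{n\times K}$ *admissible* if its rows sum to zero and $a_{ik}\le0$ for $k\ne y_i$. Define $\mathcal C(\mathcal S)$ as the set of models
$$f_k(x)=b_k+c_k\sum_{i=1}^na_{ik}\langle x_i,x\rangle,\qquad A\text{ admissible},\quad c_k>0,\quad b_k\in\mathbb R.\tag{2.3}$$

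Call a loss *softmax-type* if it is a differentiable function of $(\Delta_kf_k)_k$ that is invariant under a common shift and nondecreasing in each wrong coordinate. Its negative gradient in $w_k$ at example $i$ is $\Delta_ka_{ik}x_i$, with an admissible row. For fixed $\Delta$, these gradients lie in a finitely generated, hence closed, convex cone. So for every such loss, convex or not, $\mathcal C(\mathcal S)$ contains:

- every iterate of gradient descent or SGD from zero, with any step sizes, example weights and sampling scheme;
- every stationary point of the ridge-regularized training loss;
- all normalized limits of these, and their post-hoc vector scalings [10] with positive multipliers.

In particular, it contains the model that AutoBalance retrains from zero without augmentation, whichever hyperparameters its search selects.

**What does augmentation add?** It couples the classes.

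**Lemma 2.** *If $V$ solves (2.2), then $\sum_k\lambda_kv_k=0$, and there are an admissible $A$ and weights $\kappa_{jk}=\kappa_{kj}\ge0$ with*
$$\lambda_kv_k+\sum_{j\ne k}\kappa_{jk}(v_k-v_j)=\sum_ia_{ik}x_i.\tag{2.4}$$
*Without augmentation, $\kappa=0$.*

There are $\binom K2$ couplings and only $K$ multiplicative adjustments. Up to three classes, the adjustments suffice.

**Theorem 1.** *Let $K\le3$ and let $V$ solve (2.2). Set $m'_{yk}=m_{yk}+\varepsilon_y\|v_y-v_k\|$. There is a $\Delta'$ such that the solution $V'$ of (2.2) with parameters $(\Delta',m')$ and no augmentation satisfies $v'_j-v'_k=v_j-v_k$ for all $j,k$. In particular, the augmented classifier makes the same predictions as a member of $\mathcal C(\mathcal S)$.*

## 3 Results for Four or More Classes

Augmentation has polynomial sample complexity for every $K$.

**Theorem 2.** *Suppose $\mathcal D$ has geometric margins $(\gamma_y)$. For an absolute constant $C$, the augmented classifier with radii $\varepsilon_y=\gamma_y$ satisfies*
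$$\mathbb E\,\mathcal E_{\rm bal}\le C\log(2\rho)\log^2(Kn)\,\max_y\frac{R^2}{n\pi_y\gamma_y^2}.$$

Our main result is that loss design has no such guarantee.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge4$, $\Gamma\ge8$ and*
$$N=\big\lfloor c_0\,\Gamma^3(\Gamma/4)^{\lfloor K/8\rfloor}\big\rfloor.$$
*There are $K$ class-conditional distributions with a common geometric margin $\gamma\ge R/(3K\Gamma)$ such that, for any class frequencies and any $1\le n\le N$, with probability at least $1-2e^{-N}$,*
$$\inf_{f\in\mathcal C(\mathcal S)}\mathcal E_{\rm bal}(f)\ge\frac1{300}.$$

The infimum is taken after the sample is drawn and with full knowledge of $\mathcal D$. The bound therefore survives tuning on unlimited validation data. The next result shows that the gap is at most exponential.

**Theorem 4.** *If $\mathcal D$ has a common geometric margin $\gamma$, then the ridgeless classifier of plain cross-entropy without augmentation satisfies*
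$$\mathbb E\,\mathcal E_{\rm bal}\le\frac{2}{n\pi_{\min}}\Big(\frac{2KR}{\gamma}\Big)^{2K-2}.$$

**Discussion.** Take equally frequent classes. On the problems of Theorem 3, augmentation has expected error $O(K^3\Gamma^2\log^2(Kn)/n)$. This gives three comparisons.

- For $K=4$ and $n=N$, augmentation has error $O(\Gamma^{-1}\log^2\Gamma)$, while loss design stays above a constant. So Theorem 1 fails at four classes, even approximately.
- For $\Gamma=8$, augmentation needs $\tilde O(K^3)$ examples and loss design needs $\Omega(2^{K/8})$.
- When $R/\gamma$ exceeds a large constant times $K^2$, Theorems 3 and 4 match. The worst-case sample size at which loss design gets below error $1/300$ is $(R/\gamma)^{\Theta(K)}$.

**Why does every loss fail?** The classes in the construction form a hierarchy with two long branches. Good accuracy forces the logit gaps at the bottom of a branch to be exponentially smaller than the gaps between branches. A model of the form (2.3) can create the large gaps only by giving some bottom class large coefficients on its own examples. The noise in those examples then enters the weights of that class. The sign constraint stops its neighbors from sharing that noise, so the noise overwhelms the small gaps.

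The couplings in (2.4) remove this obstacle. The augmented classifier is $(I+\mathsf L)^{-1}A^\top X$, where $\mathsf L$ is a graph Laplacian and $X$ is the data matrix. This also shows that vector scaling in Theorem 3 cannot be enlarged to arbitrary matrix scaling.

## 4 Results for Three Classes

Theorem 1 uses pairwise margins, which the loss of [1] does not have. Without them, three classes already separate the two tools, and the benefit comes from personalization.

**Theorem 5.** *For every $N\ge200$ there is a separable three-class problem, whose inputs include a constant feature, with the following property. Classes 1 and 2 have three support points each, and class 3 has two components. Suppose $\mathcal S$ contains those six points, at most $N$ examples of class 3, and at least 100 distinct points from each component.*

*(a) Take $m\equiv1$, any $(\omega,l,\Delta)$, and any shared radius $\varepsilon\ge0$ for which (2.2) is feasible. Every decision rule based on the logits of the ridgeless classifier has balanced error at least $1/9$.*

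*(b) The augmented classifier with radii $(0,0,1/10)$ has zero error.*

## 5 Related Work

**Long-tailed learning.** Class-dependent adjustments are developed in [2–5], and class-dependent margins are analyzed in [6–8]. The closest negative result is due to Mor and Carmon [9]. Using an analytical approximation for Gaussian mixtures, they find instances where every choice of $\Delta$ fails, while label-dependent margins and post-hoc logit adjustment succeed. Both remedies lie in $\mathcal C(\mathcal S)$, so Theorem 3 applies to them as well.

**Augmentation and robustness.** Noise and robustness are related to regularization in [11, 12], and class-dependent uncertainty sets appear in [13]. Cone programs like (2.2) were studied in [14]. Tatsumi and Tanino [15] emphasize that multiclass SVMs such as [16] do not maximize geometric margins. We know of no earlier exponential separation in sample complexity arising from this difference.

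**Techniques.** Lemma 1 follows the argument of [17], and Theorem 1 uses the star–triangle transformation of electrical networks. Theorem 2 adapts the random projection method of [21, 22]. Theorem 4 combines a rescaling argument with the classical leave-one-out bound [23].

The construction in Theorem 3 draws on two known facts: multiclass linear models can emulate tree classifiers [18], and decision lists can require exponentially large weights [19]. Warmuth and Vishwanathan [20] prove lower bounds for all predictors in the span of the data. The augmented classifier also lies in that span, so the obstacle here is the sign pattern in (2.3).

## 6 Conclusions and Future Directions

Loss design can reproduce spherical augmentation on all separable problems exactly when $K\le3$. With more classes, augmentation can reduce the sample size exponentially without using any invariance. This suggests adding couplings between classes to the search space of methods like AutoBalance.

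**Limitations.** The results concern linear models and worst-case distributions, and the hard instances have dimension at least the sample size. As in [1, Lemma 2], the positive results use the exact average over the augmentation and the ridgeless limit. We make no claim about how quickly SGD approaches that limit. Theorem 3 does not cover label smoothing, the squared loss, hierarchical softmax or coordinate-wise adaptive optimizers. The exact constant in the exponent remains open.

## A Proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** For any $W$, put $v_k=\Delta_kw_k$ and
$$\psi(W)=\min_{i,\,k\ne y_i}\frac{\langle v_{y_i}-v_k,x_i\rangle-\varepsilon_{y_i}\|v_{y_i}-v_k\|}{m_{y_ik}}.$$
This function is continuous and positively homogeneous. Its unique maximizer on the unit ball is the normalized solution of (2.2), and the maximum $\psi^*$ is positive.

The augmented training loss satisfies $\mathcal L(tW)\le C'e^{-t\psi(W)}$, with $C'$ independent of $t$ and $W$. Conversely, fix $\eta>0$ and let $\|W\|_F\le1$. The random perturbation brings the term attaining $\psi(W)$ within $\eta$ of its worst case, with probability bounded below uniformly in $W$. Hence
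$$\mathcal L(tW)\ge c_\eta\min\{1,e^{-t(\psi(W)+\eta)}\}$$
for some $c_\eta>0$. Comparing the two bounds gives $\psi(W_t/t)\ge\psi^*-2\eta$ for large $t$. The claim follows by compactness. ∎

**Proof of Lemma 2.** Doubling a feasible point makes it strictly feasible, so KKT multipliers $\alpha_{ik}\ge0$ exist. Feasibility gives $v_{y_i}\ne v_k$, so the constraints are differentiable at $V$. Stationarity is (2.4), with $a_{ik}=-\alpha_{ik}$ for $k\ne y_i$, $a_{iy_i}=\sum_{k\ne y_i}\alpha_{ik}$, and
$$\kappa_{jk}=\frac{\varepsilon_j\sum_{i:y_i=j}\alpha_{ik}+\varepsilon_k\sum_{i:y_i=k}\alpha_{ij}}{\|v_j-v_k\|},$$
where $0/0=0$. Summing (2.4) over $k$ gives $\sum_k\lambda_kv_k=0$. ∎

**Proof of Theorem 1.** Since $\sum_k\lambda_kv_k=0$, equation (2.4) reads
$$\sum_{j\ne k}\tau_{jk}(v_k-v_j)=\sum_ia_{ik}x_i,\qquad\tau_{jk}=\kappa_{jk}+\frac{\lambda_j\lambda_k}{\sum_l\lambda_l}>0.$$
For $K=2$, put $\mu_1=\mu_2=2\tau_{12}$. For $K=3$, put
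$$(\mu_1,\mu_2,\mu_3)=(\tau_{12}\tau_{13}+\tau_{12}\tau_{23}+\tau_{13}\tau_{23})\cdot(\tau_{23}^{-1},\tau_{13}^{-1},\tau_{12}^{-1}).$$
In both cases $\tau_{jk}=\mu_j\mu_k/\sum_l\mu_l$. The vectors $v'_k=v_k-\sum_j\mu_jv_j/\sum_j\mu_j$ therefore satisfy
$$\mu_kv'_k=\sum_ia_{ik}x_i.\tag{A.1}$$
They have the same differences as $V$. So they are feasible for the margins $m'$ without augmentation, with the same tight constraints. Together with (A.1), these are the KKT conditions for $\Delta'_k=\mu_k^{-1/2}$. Finally, (A.1) has the form (2.3) with $c_k=1/\mu_k$. ∎

## B Proof of Theorem 2

Scaling up $(u_k)$ shows that (2.2) is feasible. Its solution satisfies $\langle w_{y_i}-w_k,x_i\rangle>\gamma_{y_i}\|w_{y_i}-w_k\|$ for all $i$ and $k\ne y_i$.

Split the classes into at most $1+\log_2\rho$ groups, each with frequencies in an interval $[p,2p)$. Fix a group $J$ and set
$$\eta=\min_{y\in J}\gamma_y/R<1,\qquad q=\lceil4\eta^{-2}\log(Kn)\rceil.$$
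Let $G$ be an independent standard Gaussian matrix with $q$ rows.

**Projection.** For a unit vector $u$, the variable $\langle Gu,Gx\rangle$ is distributed as $\langle u,x\rangle\|g\|^2+\|x_\perp\|\langle g,g'\rangle$. Here $x_\perp$ is the part of $x$ orthogonal to $u$, and $g,g'$ are independent standard Gaussians in $\mathbb R^q$. Thus the probability that $\langle Gu,Gx\rangle\le0$ is:

- at least $1/2$ if $\langle u,x\rangle\le0$, which also holds for $u=0$;
- at most $\mathbb Ee^{-\eta^2\|g\|^2/2}=(1+\eta^2)^{-q/2}\le1/(Kn)$ if $\langle u,x\rangle\ge\eta R$.

**Uniform convergence.** Fix $G$. For $Z\in\mathbb R^{K\times q}$, let $h_Z(x,y)$ indicate that $y\in J$ and $\langle z_y-z_k,Gx\rangle\le0$ for some $k\ne y$. On $2n$ examples, $h_Z$ is determined by at most $2nK$ homogeneous linear inequalities in $Z$. By Sauer's lemma it has at most $(2nK+1)^{Kq}$ patterns.

Write $h_i,h'_i$ for its values on $\mathcal S$ and on an independent copy. Symmetrization with random signs $s_i$ gives
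$$\mathbb E\sup_Z\Big(n\,\mathbb E_{\mathcal D}h_Z-2\sum_ih_i\Big)\le\mathbb E\sup_Z\sum_i\Big(\tfrac32s_i(h'_i-h_i)-\tfrac12(h_i+h'_i)\Big).$$
Since $(h'_i-h_i)^2\le h_i+h'_i$, each sum on the right has moment generating function at most 1 at the point $4/9$. The right side is therefore at most $\frac94Kq\log(2nK+1)$.

**Conclusion.** Take $z_k=Gw_k$ and average over $G$. The two projection bounds give
$$\frac{np}2\sum_{y\in J}\mathbb E\,\mathcal E_y\le2+\tfrac94Kq\log(2nK+1).$$
Now use $1/(p\eta^2)\le2\max_yR^2/(\pi_y\gamma_y^2)$, sum over the groups, and divide by $K$. ∎

## C Proof of Theorem 3

**Construction.** Let $L=\lfloor K/4\rfloor$. There are two sides $\sigma\in\{\pm1\}$. Each side has $L$ *list classes* $(\sigma,j)$, with levels $j\in[L]$, and $L$ *base classes*. Match each base class $y$ with a base class $\bar y$ on the other side, and write $\sigma(y)$ for the side of $y$.

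Take orthonormal vectors $e_{\sigma,j}$ for the list classes and $p_y,q_y,r_y$ for the base classes. For uniform $s\in\{\pm1\}^L$ and $j\le L+1$, let
$$h_{\sigma,j}(s)=\Gamma\sum_{l<j}s_le_{\sigma,l}.$$
The *block* of a base class $y$ on side $\sigma$ has the following $L+4$ components.

| Label | Clean input |
|---|---|
| $y$ | $p_y$ |
| $y$ | $p_y-q_y$ |
| $y$ | $p_y+q_y+r_y$ |
| $\bar y$ | $p_y+q_y+h_{\sigma,L+1}(s)$ |
| $(\sigma,j)$, for each $j\in[L]$ | $p_y+e_{\sigma,j}+h_{\sigma,j}(s)$ |

Each class is the uniform mixture of its components. A base class has four components and a list class has $L$. Each of the remaining $K-4L\le3$ classes $y$ has a single clean input $p_y$, a new orthonormal vector, and is assigned to side $+1$.

To every clean input we add independent noise $\xi$, uniform on $\{\pm\Gamma/\sqrt D\}^D$, in $D=C_1N$ further coordinates. The absolute integer constant $C_1$ is fixed below. All inputs have norm at most $R=2\Gamma\sqrt L$.

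**Geometric margin.** For the remaining classes, set $q_y=r_y=p_{\bar y}=0$. With sums over all non-list classes, define
$$\theta=\sum_y\sigma(y)(p_y-2q_y+2r_y),\qquad\theta_{\sigma,j}=2e_{\sigma,j}-\sum_yp_y,\qquad\theta_y=p_y+p_{\bar y}.$$
Give the non-list classes level 0. From the table:

- $\langle\sigma\theta,x\rangle\ge1$ on every class of side $\sigma$.
- On side $\sigma$, $\langle\theta_{\sigma,j},x\rangle$ equals $1$ at level $j$ and $-1$ at all lower levels.
- For distinct level-0 classes $y,y'$ on one side, $\langle\theta_y-\theta_{y'},x\rangle=1$ on class $y$.

Each of these separating vectors has norm at most $\sqrt{21L}$. Set
$$u_y=T^{L+1}\sigma(y)\theta+\theta_y,\qquad u_{(\sigma,j)}=T^{L+1}\sigma\theta+T^j\theta_{\sigma,j}.$$
As $T\to\infty$, the direction of each difference $u_k-u_{k'}$ tends to that of the corresponding separating vector, with the correct sign. The support is finite, so a large $T$ gives geometric margin $\gamma=1/(5\sqrt L)$. Thus $R/\gamma=10\Gamma L\le3K\Gamma$.

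**The training noise.** By [24, Theorem 5.39], a $D\times n$ matrix of independent signs has smallest singular value at least $\sqrt D-C\sqrt n-t$ with probability at least $1-2e^{-ct^2}$. Here $C,c>0$ are absolute constants. So for large enough $C_1$, with probability at least $1-2e^{-N}$,
$$\Big\|\sum_ig_i\xi_i\Big\|\ge\frac\Gamma2\|g\|\qquad\text{for all }g\in\mathbb R^n.\tag{C.1}$$
Assume (C.1). Put $c_0=1/(32\sqrt{C_1})$ and $H=(\Gamma/4)^{\lfloor L/2\rfloor+1}$. Since $\lfloor L/2\rfloor=\lfloor K/8\rfloor$,
$$8\sqrt{ND}\le\Gamma^2H.\tag{C.2}$$

Fix $f\in\mathcal C(\mathcal S)$. Its weight vectors are $w_k=\sum_ig_{ik}x_i$, where $g_{ik}=c_ka_{ik}$. From each of the $L$ matched pairs, select a class $y$ with $c_y\ge c_{\bar y}$.

**Claim.** *In the block of a selected class, either at least $L/2$ list components have error at least $1/8$, or one of the other four components has error at least $3/32$.*

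Given the claim, each selected block contributes at least $\min\{1/16,3/128\}$ to $\sum_k\mathcal E_k(f)$. Since $K\le7L$, we get $\mathcal E_{\rm bal}(f)\ge3/896>1/300$, as required.

Suppose the claim fails for $y$. The noise is symmetric, so a misclassified clean input remains misclassified with probability at least $1/2$. Hence the three clean points of class $y$ are classified correctly. Also, the $\bar y$ component has clean error below $1/4$, and so do at least $\lfloor L/2\rfloor+1$ list components. Call the levels of these components *good*.

Drop the subscripts $\sigma$ and $y$ from $e,h,p,q,r$, and write $j$ for the class $(\sigma,j)$. Define
$$F_k(z)=f_k(p+z)-f_y(p+z)=\langle d_k,z\rangle-\beta_k,\qquad d_k=w_k-w_y.$$
Since $p$ is classified correctly, $\beta_k>0$ for $k\ne y$.

**Step 1: A consequence of low error.** Consider a component $p+z+h_j(s)$ with label $k^*\ne y$ and clean error below $1/4$. Then
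$$F_{k^*}(z)>0,\qquad 2F_{k^*}(z)\ge F_k(z)+\Gamma|\langle d_k,e_l\rangle|\quad\text{for all }k\text{ and }l<j.\tag{C.3}$$

To see this, note that both points $p+z\pm h_j(s)$ are classified correctly with probability above $1/2$. Averaging over such a pair gives the first inequality.

Whatever the other signs are, some value of $s_l$ gives $|\langle d_k,h_j(s)\rangle|\ge\Gamma|\langle d_k,e_l\rangle|$. This event therefore has probability at least $1/2$. Choose $s$ in both events, and negate it if needed so that $\langle d_k,h_j(s)\rangle\ge0$. Adding $F_{k^*}(z+h_j(s))\ge F_k(z+h_j(s))$ to $F_{k^*}(z-h_j(s))\ge0$ gives the second inequality.

**Step 2: The scale grows at each good level.** For good $j$, let
$$M_j=\max\{|\langle d_k,e_l\rangle|:\ k\le j\text{ good},\ l\le j\}.$$
The first inequality in (C.3) gives $\beta_j<\langle d_j,e_j\rangle\le M_j$. Let $i<j$ be good, and let $(k,l)$ attain $M_i$. Since $\beta_k\le M_k\le M_j$, the second inequality gives
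$$\Gamma M_i\le2F_j(e_j)-F_k(e_j)\le2\langle d_j,e_j\rangle+\beta_k-\langle d_k,e_j\rangle\le4M_j.$$
Let $j_0$ and $j_1$ be the first and last good levels. Iterating yields
$$M_{j_1}\ge(\Gamma/4)^{\lfloor L/2\rfloor}\beta_{j_0}.$$

**Step 3: The scale reaches the direction $r$.** Let $(k,l)$ attain $M_{j_1}$. Since $p-q$ is classified correctly,
$$F_k(q)=2F_k(0)-F_k(-q)\ge-2\beta_k\ge-2M_{j_1}.$$
Applying (C.3) to the $\bar y$ component gives $F_{\bar y}(q)\ge(\Gamma-2)M_{j_1}/2\ge\Gamma M_{j_1}/4$. Since $p+q+r$ is classified correctly, $F_{\bar y}(q+r)<0$. Subtracting,
$$\langle w_y-w_{\bar y},r\rangle\ge H\beta_{j_0}.\tag{C.4}$$

**Step 4: The sign pattern turns scale into noise.** Let $I$ index the training examples with clean input $p+q+r$. They have label $y$, and no other example has a component along $r$.

For $i\in I$, admissibility and $c_y\ge c_{\bar y}$ give $g_{iy}\ge|g_{i\bar y}|$ and $g_{ij_0}\le0$. Let $g=(g_{iy}-g_{ij_0})_{i=1}^n$. By (C.4),
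$$H\beta_{j_0}\le\sum_{i\in I}(g_{iy}-g_{i\bar y})\le2\sum_{i\in I}(g_{iy}-g_{ij_0})\le2\sqrt N\,\|g\|.$$
By (C.1), the part of $d_{j_0}$ in the noise coordinates has norm at least $\Gamma H\beta_{j_0}/(4\sqrt N)$.

For fresh noise $\xi$, the variable $Y=\langle d_{j_0},\xi\rangle$ is a weighted sum of independent signs. By (C.2), its standard deviation is at least
$$\frac{\Gamma^2H\beta_{j_0}}{4\sqrt{ND}}\ge2\beta_{j_0}.$$
Since $\mathbb EY^4\le3(\mathbb EY^2)^2$, the Paley–Zygmund inequality and symmetry give $\mathbb P(Y\ge\beta_{j_0})\ge3/32$. On this event $f_{j_0}(p+\xi)\ge f_y(p+\xi)$. So the first component of the block has error at least $3/32$, a contradiction. ∎

## D Proof of Theorem 4

**Rescaling the separator.** Let $(u_k)$ witness the margin, and set $Q=2KR/\gamma$. These vectors are distinct. Take a Euclidean minimum spanning tree on them, with edge lengths $t_1\le\dots\le t_{K-1}$.

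Define $t'_1=1$ and $t'_{j+1}=t'_j\min\{t_{j+1}/t_j,Q\}$. Rebuild the tree with the same edge directions, lengths $t'_j$, and one vertex at the origin. The new vertices satisfy $\|u'_k\|\le KQ^{K-2}$.

Fix $y\ne k$. Let $j$ be the largest edge index on the path between them, and let $a=t'_j/t_j$. Minimality of the tree gives $\|u_y-u_k\|\ge t_j$. For an edge $i<j$ on the path, there are two cases:

- If no ratio between $i$ and $j$ was capped, then $t'_i=at_i$.
- Otherwise, both $t'_i$ and $at_i$ lie in $[0,t'_j/Q]$.

Hence $\|(u'_y-u'_k)-a(u_y-u_k)\|\le Kt'_j/Q$. Almost surely on class $y$, it follows that
$$\langle u'_y-u'_k,x\rangle\ge t'_j(\gamma-KR/Q)\ge\gamma/2.$$
So $U^*=2U'/\gamma$ has functional margin 1, and $R^2\|U^*\|_F^2\le KQ^{2K-2}$.

**Leave-one-out.** Let $W$ solve (2.2) on $n+1$ examples, with $\Delta\equiv m\equiv1$ and $\varepsilon=0$. Let $\alpha_i=\sum_k\alpha_{ik}$ be the total multiplier of example $i$. The KKT conditions give $\sum_i\alpha_i=\|W\|_F^2\le\|U^*\|_F^2$.

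Suppose the solution $W'$ without example $i$ errs on that example. Its largest constraint violation there is some $h\ge1$. Optimality of $W'$ gives $\langle W',W-W'\rangle\ge0$. The KKT conditions of $W$ give $\langle W,W-W'\rangle\le\alpha_ih$. Since $W$ satisfies the violated constraint,
$$h^2\le2R^2\|W-W'\|_F^2\le2R^2\alpha_ih.$$
Thus $\alpha_i\ge1/(2R^2)$, and there are at most $2KQ^{2K-2}$ such indices. By exchangeability, the expected standard error is at most $2KQ^{2K-2}/(n+1)$. The balanced error is at most $1/(K\pi_{\min})$ times the standard error. ∎

## E Proof of Theorem 5

**Construction.** Let $\delta=1/(200N)$. Take orthonormal vectors consisting of $e_0$ and, for $y\in\{1,2\}$, vectors $p_y,e_y,\nu_y$ and a set $\Xi_y$ of size $3N$. Put $o_y=e_0+p_y$ and $z_y=o_y+e_y$. Block $y$ contains:

- $o_y$ and $z_y+\nu_y$, with label $y$;
- $o_y-\delta e_y$, with label $3-y$;
- $z_y+\xi$ for $\xi\in\Xi_y$, with label 3.

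Each class is uniform on its points, and $\|x\|\le2$. The vector $p_1-p_2+2(e_1-e_2)/\delta$ separates classes 1 and 2 with margin 1. The vector $u=-e_0+2\sum_y(e_y-\nu_y)$ has norm below 5 and separates class 3 from the others with margin 1.

Given $v_1,v_2$ with $B=\|v_1-v_2\|$, set $\tilde v_3=v_1+(5B+2)u$. For $k=1,2$, the difference $\tilde v_3-v_k$ has norm at most $26B+10$. It separates class 3 from the others with margin at least $3B+2$. So $\tilde v_3$ satisfies all constraints involving class 3 whenever the radii are at most $1/10$.

**Proof of (b).** The last observation shows that (2.2) is feasible. Average its constraints over 100 distinct class-3 points of block $y$. Their mean is at distance $1/10$ from $z_y$, so $\langle v_3-v_k,z_y\rangle\ge1$ for $k=1,2$.

By (2.4), the solution lies in the span of the sample. An unseen point $z_y+\xi$ therefore has the same logits as $z_y$ and is classified correctly. Every other support point is a training point.

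**Proof of (a).** Let $V$ solve (2.2) and set $B=\|v_1-v_2\|$. Feasibility forces $\varepsilon<\delta/2$.

Minimizing the objective over a common shift of the rows turns it into a positive combination of the terms $\|v_j-v_k\|^2$. Comparison with $(v_1,v_2,\tilde v_3)$ shows that one of $\|v_3-v_1\|$ and $\|v_3-v_2\|$ is at most $26B+10$. Both are then at most $27B+10$. The symmetric margins $m'_{jk}=1+\varepsilon\|v_j-v_k\|$ therefore satisfy
$$m'_{13},\,m'_{23}\le27m'_{12},\qquad m'_{23}<m'_{12}+m'_{13}.$$

Let $V'$ and $\mu$ be as in (A.1). Write $v'_k=\sum_xg_k(x)\,x$ over the distinct training points. Then $\sum_k\mu_kg_k(x)=0$. For a wrong label $k$ we have $g_k(x)\le0$, with equality unless the corresponding constraint is tight.

By symmetry, assume $\mu_1\le\mu_2$. Work in block 1 and drop its subscript. Let $E=g(z+\nu)$ and $P=g(o-\delta e)$, and let $G$ be the sum of $g(x)$ over the class-3 training points of the block. The slopes along $e$ are
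$$s_k=\langle v'_k,e\rangle=G_k+E_k-\delta P_k.$$
The constraints at $o$ and $o-\delta e$ give
$$s_1-s_2\ge2m'_{12}/\delta=400Nm'_{12},\qquad\langle v_1-v_2,z\rangle>m'_{12}.\tag{E.1}$$

We claim that $E=0$. Suppose not. Since $\langle v'_k,\nu\rangle=E_k$, (E.1) shows that the constraint at $z+\nu$ against class 2 is slack. So $E_2=0$, and the constraint against class 3 is tight. This gives
$$\langle v_1-v_3,z\rangle\le m'_{13}\le\langle v_1-v_3,o\rangle.$$
Consequently $s_1\le s_3$. By (E.1), we also have $\langle v_2-v_3,z\rangle\le m'_{13}$.

At a class-3 point $z+\xi$, a tight constraint against class $k$ gives
$$g_3-g_k=m'_{k3}+\langle v_k-v_3,z\rangle\le54m'_{12}.$$
Hence $|G_k|\le T:=54Nm'_{12}$ for all $k$. Next,
$$\langle v_2-v_3,o-\delta e\rangle\ge m'_{12}+m'_{13}+\delta(s_3-s_1)>m'_{23}.$$
So $P_3=0$ and $P_2=(\mu_1/\mu_2)|P_1|\le|P_1|$. The formula for the slopes now gives, in turn,
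$$s_1\le s_3=G_3+E_3\le T,\qquad\delta|P_1|=s_1-G_1-E_1\le2T,\qquad s_2=G_2-\delta P_2\ge-3T.$$
Thus $s_1-s_2\le216Nm'_{12}$, contradicting (E.1). This proves that $E=0$.

All differences $v_j-v_k$ are therefore orthogonal to $\nu$. Since $\sum_k\lambda_kv_k=0$, so is every $v_k$. The point $z+\nu$ thus has exactly the same logits as every unseen point $z+\xi$. The former carries a third of class 1, and the latter carry at least a third of class 3. Any rule based on the logits has $\mathcal E_1+\mathcal E_3\ge1/3$, and hence $\mathcal E_{\rm bal}\ge1/9$. ∎
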